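# Convergence Rates of the Particle Gibbs Sampler in Multiple Change-point Models

Claude

*Autonomous unpublished manuscript*

## Abstract

With $N$ particles and $T$ observations, the particle Gibbs sampler for multiple change-point models costs order $NT$ per iteration, against $T^2$ for exact sampling. We study how many iterations it needs. Suppose that the prior hazard is bounded below and that a series $\Lambda$, which measures the ease of splitting a segment, exceeds one. Then the update of the change-points has a spectral gap bounded below uniformly in $T$, in the data and in $N\ge1$. For bounded observations this covers Gaussian means in dimensions one and two, and a Poisson model. If predictive likelihood ratios are also bounded below, the second eigenvalue is $e^{-\Theta(N)}$ once $T/N$ is large. Under the same conditions, for $N$ above a constant, the worst-case mixing time lies between $Te^{-CN}$ and $C(1+Te^{-cN})$, so burn-in can be linear in $T$ despite backward sampling. For Gaussian means the threshold $\Lambda=1$ is sharp: below it there are bounded data on which the gap vanishes polynomially in $T$ for every fixed $N$.

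## 1 Introduction

Exact forward-backward sampling of the change-points in a record of length $T$ takes order $T^2$ operations [Fearnhead, 2006]. When the model has an unknown parameter $\theta$, this cost recurs at every iteration of a Markov chain Monte Carlo (MCMC) algorithm. Whiteley et al. [2011] replaced the exact step by a conditional version of the sequential Monte Carlo (SMC) method of Fearnhead and Liu [2007], followed by backward sampling. On a record with $T=4050$, their particle Gibbs (PG) sampler with $N=50$ was almost indistinguishable from the block Gibbs sampler. Their convergence theorem gives no rate. It therefore leaves open whether the saving per iteration is lost in the number of iterations.

The closest quantitative result is that of Karjalainen et al. [2023], for the standard conditional particle filter with backward sampling. Under strong mixing, and for $N$ large enough, its second eigenvalue is $O(N^{-1/2}\log^2N)$ and its mixing time is $O(\log T)$. That theory covers neither the change-point model nor its resampling scheme, and the answer here turns out to be different.

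We work with a fixed, arbitrary data set and a hazard bounded below. The behaviour of the sampler is governed by a series $\Lambda$ defined in section 2.2.

- **Efficiency at equilibrium.** If $\Lambda>1$, the spectral gap is bounded below independently of $T$ and $N$, even for $N=1$ (Theorem 1). If the assumptions hold uniformly in $\theta$, the asymptotic variances of the full PG sampler are within a constant factor of those of the block Gibbs sampler (Corollary 1). The saving of a factor of order $T$ is then real.
- **Dependence on $N$.** Under an additional bound on predictive likelihoods, the second eigenvalue falls exponentially in $N$, uniformly in $T$ (Theorem 2).
- **Burn-in.** Under the same conditions, for $N$ above a constant, the worst-case mixing time is of order $1+Te^{-\Theta(N)}$ (Theorem 2). For fixed $N$, a chain started with no change-points needs order $T^2$ work to reach equilibrium. Bounded mixing time requires, and is achieved by, $N$ of order $\log T$.
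- **Sharpness.** For Gaussian means with bounded data and $\Lambda<1$, no fixed $N$ gives a gap uniform in $T$ and the data (Theorem 3). This can happen only in dimension three or more.

The proof of Theorem 1 uses no stability property of the particle filter. It rests on the fact that segments of length one are never affected by resampling.

Section 2 gives the model and section 3 the computational background. Section 4 defines the sampler, including a small correction to its conditioning step. The main results are in section 5, examples in section 6 and proofs in the appendix.

## 2 Multiple Change-point Model

### 2.1 Bayesian Model

We use the product partition model of Barry and Hartigan [1992] and Fearnhead and Liu [2007]. Except in Corollary 1, $\theta$ is fixed and omitted from the notation. Let $T\ge2$. A configuration is a set $\tau\subset\{0,\dots,T\}$ containing $0$ and $T$, and $\tau_1$ is its least positive element. Consecutive elements $i<j$ form a segment $(i,j)$, which carries the observations $y_{i+1:j}$.

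Segment lengths are a priori independent, with a positive mass function $h$ on $\{1,2,\dots\}$ and tail $\bar h(a)=\sum_{a'\ge a}h(a')$. Given $\tau$, segments are independent, with marginal likelihoods $p(y_{i+1:j})>0$. Put

$$
v(i,j)=\bar h(j-i)\,p(y_{i+1:j}),\qquad
w(i,j)=\begin{cases}h(j-i)\,p(y_{i+1:j}),&j<T,\\ v(i,T),&j=T.\end{cases}
$$

A path $\gamma:j\to k$ is an increasing sequence of integers from $j$ to $k$. Its weight $w(\gamma)$ is the product of $w$ over its segments. With $Z(j,k)=\sum_{\gamma:j\to k}w(\gamma)$ and $Z(k,k)=1$, the posterior is

$$\pi(\tau)=w(\tau)/Z(0,T).$$

### 2.2 A Splitting Inequality

We describe a model through a sequence $K(1),K(2),\ldots\ge0$ such that

$$
w(i,j)\,w(j,k)\ \ge\ K(k-j)\,w(i,k),\qquad 0\le i<j<k\le T. \tag{1}
$$

Thus cutting off the last $a$ observations of a segment multiplies the posterior probability by at least $K(a)$. Set

$$\Lambda=\sum_{a\ge1}K(a)\in[0,\infty].$$

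Suppose that observations are i.i.d. within a segment given a latent parameter, and let $\hat p(y')$ be the likelihood of a block $y'$ maximised over that parameter. Then $p(y,y')\le p(y)\hat p(y')$. So if $h$ is geometric with success probability $p$, (1) holds with

$$
K(a)=\frac{p}{1-p}\,\inf_{y'}\frac{p(y')}{\hat p(y')}, \tag{2}
$$

the infimum being over admissible blocks of length $a$.

Write $K(\gamma)$ for the product of $K$ over the segment lengths of $\gamma$, and let $u_m=\sum_{\gamma:0\to m}K(\gamma)$, with $u_0=1$.

## 3 Computational Methods

### 3.1 Review of Convergence Results

Particle Gibbs was introduced by Andrieu et al. [2010]. Uniform ergodicity was established by Chopin and Singh [2015], Lindsten et al. [2015] and Andrieu et al. [2018]. The last two papers obtain rates independent of $T$ by taking $N$ at least proportional to $T$.

With backward sampling, a fixed $N$ suffices under strong mixing [Lee et al., 2020, Karjalainen et al., 2023]. For that algorithm the second eigenvalue is of order $1/N$ even in the independent example of Karjalainen et al. [2023, Proposition 3]. Whiteley et al. [2010] give convergence without a rate for discrete particle filters in switching models. General resampling schemes in conditional SMC are discussed by Finke et al. [2026].

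A positive gap together with a linear mixing time is familiar from the East model of statistical physics [Aldous and Diaconis, 2002, Ganguly et al., 2015]. Our Lemma 4 adapts a martingale idea used for such constrained systems by Martinelli and Toninelli [2019]. The condition $\Lambda>1$ is the localisation criterion for a homogeneous pinning model with kernel $K$ [Giacomin, 2007].

### 3.2 SMC

At time $n$, the filter of Fearnhead and Liu [2007] holds a set $\mathbb S_n\subset\{0,\dots,n-1\}$ of particles, which are candidates for the latest change-point. It has at most $N+1$ of them. The resampling rule of Fearnhead and Clifford [2003] therefore removes at most one, and its law is determined by the survival probabilities.

**SMC Forward Filtering**

Set $\mathbb S_1=\{0\}$ and $\hat Z_0=1$. For $n=1,\dots,T$:

- Put $\zeta(i,n)=\prod_{m=i+1}^{n-1}1/r_m(i)$ for $i\in\mathbb S_n$, and $\zeta(i,n)=0$ for other $i<n$. Compute
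$$
W_n(i)\propto\hat Z_i\,v(i,n)\zeta(i,n),\qquad
\hat Z_n=\sum_i\hat Z_i\,w(i,n)\zeta(i,n),\qquad
B_n(i)=\frac{\hat Z_i\,w(i,n)\zeta(i,n)}{\hat Z_n},
$$
where $W_n$ sums to one. Stop if $n=T$.
- *(Step $n$.)* If $|\mathbb S_n|\le N$, put $t_n=0$ and $r_n\equiv1$. Otherwise put $r_n(i)=1\wedge W_n(i)/t_n$, with $t_n$ chosen so that $\sum_i r_n(i)=N$. Then remove one particle, drawn from the probability vector $1-r_n$.
- Let $S_n(i)$ indicate that $i$ survived, and let $\mathbb S_{n+1}$ consist of the survivors and $n$.

**SMC Backward Sampling**

- Start at $T$. From $j>0$ move to $i$ with probability $B_j(i)$. Output the set of points visited.

## 4 Particle MCMC

Say that $\tau$ *protects* particle $i$ at step $n$ if $n\notin\tau$ and $i$ is the last point of $\tau$ before $n$.

**PG Update**

- Given $\tau$, run the forward filter, conditioning each step on the survival of the protected particle, if there is one.
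- Draw $\tau'$ by backward sampling.

Denote this kernel by $P$. The full PG sampler alternates $P$ with a draw of $\theta$ given $(\tau,y_{1:T})$. The block Gibbs sampler uses an exact draw from $\pi$ in place of $P$.

As printed, the conditional filter and equation (13) of Whiteley et al. [2011] also protect a particle at the step where its segment ends. Their backward pass uses the weights before resampling, and so can select a particle removed at that step. We omit this extra protection, which makes the two passes conditional distributions of one joint law.

## 5 Efficiency of the Algorithm

### 5.1 SMC and Target Distributions

Let $S=(S_1,\dots,S_{T-1})$, and let $\psi$ be its law under the unconditional filter. Write $\zeta(\gamma)$ for the product of $\zeta$ over the segments of $\gamma$. Equivalently, $\zeta(\gamma)$ has one factor $S_n(i)/r_n(i)$ for each step $n$ at which $\gamma$ protects a particle $i$.

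The conditional filter has law $\psi(S)\zeta(\tau)$. Under the joint law

$$\mathbb P(\tau,S)=\pi(\tau)\,\psi(S)\,\zeta(\tau)$$

we have $\mathbb P(\tau\mid S)=w(\tau)\zeta(\tau)/\hat Z_T$, which is the law of the backward pass. So $P$ is the marginal chain of a two-stage Gibbs sampler. It is $\pi$-reversible with nonnegative spectrum [Liu et al., 1994], and

$$
\operatorname{gap}(P)=\inf_f\frac{\mathbb E\,\big(f(\tau)-\mathbb E[f(\tau)\mid S]\big)^2}{\operatorname{Var}_\pi f}. \tag{3}
$$

Its second eigenvalue is $1-\operatorname{gap}(P)$. Let $t_{\rm mix}$ be the least $m\ge1$ with $\max_\tau\|P^m(\tau,\cdot)-\pi\|_{tv}\le1/4$.

### 5.2 Convergence Results

**(A1)** The hazard satisfies $h(a)/\bar h(a)\ge\lambda>0$ for all $a$, and (1) holds with $K(1)>0$.

**(A2)** $\Lambda>1$.

Define

$$
\kappa=\frac{\lambda K(1)}{1+\lambda K(1)},\qquad \nu=\Big(\sum_{m\ge0}\frac1{u_m}\Big)^{-1}.
$$

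Under these assumptions $u_m$ grows exponentially, so $\nu>0$.

**Theorem 1.** *Assume (A1) and (A2), and let $b=\lceil4/\nu\rceil$. For every $T$ and every $N\ge1$,*

$$\operatorname{gap}(P)\ \ge\ \frac1{9+12\,b\,\kappa^{-3b}}.$$

For the dependence on $N$ we also need the reverse of (1) for a single observation.

**(A3)** There is $K_+<\infty$ such that $w(i,n-1)\,w(n-1,n)\le K_+\,w(i,n)$ for $0\le i<n-1<T$.

**Theorem 2.** *Assume (A1)–(A3). There are positive constants $c,C,N_0$, depending only on $\lambda$, $K$ and $K_+$, with the following properties.*

1. *For all $T$ and $N\ge1$, $\;1-\operatorname{gap}(P)\le e^{-cN}$. If $T\ge CN$, then also $1-\operatorname{gap}(P)\ge e^{-CN}$.*
2. *For all $T$ and $N\ge1$, $\;t_{\rm mix}\le C(1+Te^{-cN})$.*
3. *For all $T$ and $N\ge N_0$, $\;t_{\rm mix}\ge Te^{-CN}$. This bound already holds for the chain started at $\tau=\{0,T\}$.*

The reason for part 3 is that the protected particle always keeps weight at least $e^{-CN}$. A backward pass that enters a long segment soon jumps to its left end. The segment can therefore only be worn away from the right, at bounded speed.

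The gap bounds transfer to unknown $\theta$ by the comparison argument of Andrieu et al. [2018, section 7].

**Corollary 1.** *Suppose that the joint posterior is proper and that (A1) and (A2) hold with the same $\lambda$ and $K$ for all $\theta$. Let $g$ be the lower bound in Theorem 1. For a square-integrable function of $\theta$ alone, or any function of $\tau$ alone, the asymptotic variances under the full PG and block Gibbs samplers satisfy*

$$\sigma^2_{\rm Gibbs}\ \le\ \sigma^2_{\rm PG}\ \le\ (2/g-1)\,\sigma^2_{\rm Gibbs}$$

*for all $T$ and $N\ge1$. If (A3) also holds uniformly in $\theta$, one may take $g=1-e^{-cN}$.*

For fixed $\theta$, the slow start can be avoided. By Lemma 3 below, the posterior probability of a segment longer than $a$ is at most $T(1-\nu)^a$, which is at most $1/2$ for some $a=O(\log T)$. Exact sampling restricted to segments of length at most $a$ uses $O(T\log T)$ likelihood evaluations. Its output has density at most $2$ with respect to $\pi$. From this start, $m$ PG updates give total variation error at most $(1-g)^m$.

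## 6 Examples

### 6.1 Gaussian Means

Let $h$ be geometric with success probability $p$. Within a segment let $y_n\sim\mathcal N(\mu,\sigma^2I_d)$, with $\mu\sim\mathcal N(\eta,\sigma^2\alpha^2I_d)$. For $d=1$ this is the well-log model of Whiteley et al. [2011]. Fix $M>0$ and consider all data sets with $|y_n-\eta|\le M\sigma$.

Standardise so that $\eta=0$ and $\sigma=1$. A block of length $a$ and mean $\bar y$ has

$$
\frac{p(y)}{\hat p(y)}=(1+a\alpha^2)^{-d/2}\exp\Big\{-\frac{a|\bar y|^2}{2(1+a\alpha^2)}\Big\}. \tag{4}
$$

By (2), (A1) holds with $\lambda=p$ and

$$
K(a)=\frac p{1-p}\,(1+a\alpha^2)^{-d/2}\exp\Big\{-\frac{aM^2}{2(1+a\alpha^2)}\Big\}. \tag{5}
$$

Every one-step predictive distribution is Gaussian, with mean of norm at most $M$ and coordinate variance in $[1,1+\alpha^2]$. Hence (A3) holds too.

**Theorem 3.** *In this model, let $\Lambda$ be the sum of (5).*

1. *If $\Lambda>1$, Theorems 1 and 2 hold with constants common to all these data sets. This is always the case for $d\le2$.*
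2. *If $\Lambda<1$, there are $c,C>0$ such that, for every sufficiently large $T$, one of these data sets has $\operatorname{gap}(P)\le e^{CN}T^{-c}$ for all $N\ge1$.*

### 6.2 Poisson Counts and Other Scalar Parameters

In the coal mining model, counts are Poisson and each intensity has an exponential prior, with rate $\beta$ say. Suppose that the counts are at most $M$. For a block of length $a$ and total $s\le aM$, the inequality $s!\ge(s/e)^s$ gives

$$
\frac{p(y)}{\hat p(y)}\ \ge\ \frac{\beta}{a+\beta}\Big(\frac a{a+\beta}\Big)^s\ \ge\ \frac{\beta e^{-\beta M}}{a+\beta}.
$$

Let $h$ be negative binomial with shape at least one, shifted to start at $1$. It is log-concave, so its hazard is at least $h(1)$, and $h(a)h(a')\ge h(1)^2h(a+a')/h(2)$. The hazard bound also makes $\bar h$ comparable to $h$ in the last segment. Thus (1) holds with $K(a)=c/a$, so $\Lambda=\infty$ and Theorem 1 applies. Long runs of zeros prevent (A3) from holding uniformly.

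More generally, let $h$ be geometric and let the segment parameter lie in a compact interval, with prior density bounded below. Suppose that the log-likelihood of one observation is Lipschitz in the parameter, uniformly over the data. Integrating within distance $1/a$ of the maximiser gives $K(a)=c/a$. Likelihood ratios for one observation are bounded, which gives (A3). So Theorems 1 and 2 both apply.

## 7 Discussion

Under (A1) and (A2), a fixed number of particles gives the equilibrium efficiency of the block Gibbs sampler, up to a constant, at a cost linear in $T$. Theorem 2 shows that this efficiency says little about burn-in. Autocorrelations can be exponentially small in $N$ while convergence from a start with no change-points takes order $T$ iterations.

The constants are conservative and deteriorate quickly as change-points become rare, so they are not a tuning rule. In the examples they also depend on the bound on the data, and Corollary 1 needs constants uniform in $\theta$, which the diffuse priors of Whiteley et al. [2011] do not provide. We have not settled the critical case $\Lambda=1$, or the linear lower bound on $t_{\rm mix}$ for $N<N_0$.

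## 8 Appendix

The positive constants $c,C$ may change from line to line. They depend only on $\lambda,K,K_+$, or on $d,p,\alpha,M$ in the proof of Theorem 3. Norms are those of $L^2(\mathbb P)$. Write $S_{<n}=(S_1,\dots,S_{n-1})$, and note that $\hat Z_n$, $W_n$, $B_n$ and $\zeta(\cdot,n)$ are functions of $S_{<n}$.

### 8.1 Resampling estimates

We use three elementary facts.

First, when step $n$ resamples, let $I=\{i\in\mathbb S_n:W_n(i)<t_n\}$. Then $\sum_IW_n(i)=(|I|-1)t_n$, and each of the $|I|-1$ survivors in $I$ has adjusted weight $W_n(i)/r_n(i)=t_n$. Hence

$$
\sum_{i\in\mathbb S_n}W_n(i)\frac{S_n(i)}{r_n(i)}=1,\qquad
\sum_{i\in\mathbb S_n}W_n(i)\Big(\frac{S_n(i)}{r_n(i)}-1\Big)_+\le t_n\le\frac1N. \tag{6}
$$

Second, protecting one particle can only increase the chance that another is removed. So if $i<s\le n$ and $\tau$ does not protect $i$ at any of the steps $s,\dots,n-1$, then

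$$
\mathbb E[\zeta(i,n)\mid\tau,S_{<s}]\le\zeta(i,s). \tag{7}
$$

Third, iterating (1) gives

$$
w(i,s)\,w(\gamma)\ge K(\gamma)\,w(i,n),\qquad i<s,\quad\gamma:s\to n. \tag{8}
$$

Under (A2), choose $a_0$ and $\rho\in(0,1)$ with $\sum_{a\le a_0}K(a)\rho^a\ge1$. Let $\bar u_m\le u_m$ be the sum of $K(\gamma)$ over paths $0\to m$ with no segment longer than $a_0$. For $m\ge a_0$, the renewal equation shows that $\bar u_m\rho^m$ is at least the minimum of its previous $a_0$ values. Also $\bar u_m\ge K(1)^m>0$. Therefore

$$
u_m\ge\bar u_m\ge c\,\rho^{-m}. \tag{9}
$$

**Lemma 1.** *Under (A1), $B_n(n-1)\ge\kappa$ for every $n$, $N$ and outcome $S$. If (A3) also holds, there is a constant $\omega\in(0,1)$ such that*

$$
W_n(i)\ge\omega^{\min(n-i,\,N+1)},\qquad B_n(i)\ge\varepsilon_N:=\lambda\,\omega^{N+1},\qquad i\in\mathbb S_n.
$$

*Proof.* The first claim is trivial for $n=1$. For $n\ge2$, use (1), then $w\le v$ and (6), and finally $v\le w/\lambda$:

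$$
\sum_{i<n-1}\hat Z_iw(i,n)\zeta(i,n)
\le\frac{w(n-1,n)}{K(1)}\sum_{i<n-1}\hat Z_iv(i,n-1)\zeta(i,n-1)
\le\frac{w(n-1,n)\,\hat Z_{n-1}}{\lambda K(1)}.
$$

Since $\zeta(n-1,n)=1$, this gives $B_n(n-1)\ge\kappa$.

Under (A3), a survivor of step $n$ satisfies $B_{n+1}(i)\ge K_+^{-1}B_{n+1}(n)B_n(i)/r_n(i)$. Moreover $\lambda W_n\le B_n\le W_n/\lambda$. So for some $\omega\in(0,1)$,

$$
W_{n+1}(i)\ge\omega\,W_n(i)/r_n(i),\qquad W_{n+1}(n)\ge\omega.
$$

These give $W_n(i)\ge\omega^{n-i}$.

They also show, by induction on $n$, that the $k$th largest weight is at least $\omega^k$. Indeed, for $k\le N$ resampling does not decrease the $k$th largest weight. The $k$ heaviest survivors and the new particle then all have weight at least $\omega^{k+1}$ at time $n+1$. As there are at most $N+1$ particles, the lemma follows. ∎

**Lemma 2.** *Assume (A1)–(A3). There are constants $N_0$ and $c_0\in(0,1/2]$ such that, for $N\ge N_0$ and $a_N=\lfloor c_0N\rfloor$, the following hold.*

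1. *If $n-i\le a_N$, then $i\in\mathbb S_n$ and, for $n<T$, $r_n(i)=1$.*
2. *For $0\le a\le a_N$, $\;\sum_{i<n-a}B_n(i)\le C\rho^a$.*
3. *If $i<s\le n$ and $\tau$ does not protect $i$ at any of the steps $s,\dots,n-1$, then $\mathbb E[B_n(i)\mid\tau,S_{<s}]\le C\rho^{n-s}B_s(i)$.*

*Parts 1 and 2 hold for every outcome $S$.*

*Proof.* Take $N\ge\omega^{-a_0}$. By Lemma 1 and $t_n\le1/N$, every segment of length at most $a_0$ has $\zeta=1$. Hence $\hat Z_n\ge\hat Z_s\sum_\gamma w(\gamma)$, where the sum is over paths $s\to n$ made of such segments.

Put $\tilde B_n(i)=\hat Z_iw(i,n)/\hat Z_n$, so that $B_n(i)=\tilde B_n(i)\zeta(i,n)$. By (8) and (9),

$$
\tilde B_n(i)\le C\rho^{n-s}\tilde B_s(i)\quad(i<s\le n),\qquad \tilde B_{i+1}(i)\le1. \tag{10}
$$

With (7), this proves part 3.

Next, telescoping gives

$$
\zeta(i,n)\le1+\sum_{s=i+1}^{n-1}\zeta(i,s)\big(S_s(i)/r_s(i)-1\big)_+,
$$

where terms with $i\notin\mathbb S_s$ are zero. Multiply by $\tilde B_n(i)$, sum over $i<n-a$, and apply (10) and (6). For every $a\ge0$,

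$$
\sum_{i<n-a}B_n(i)\le C\rho^a+C\max_{s<n}t_s. \tag{11}
$$

When step $n$ resamples, $N\le a+t_n^{-1}\sum_{i<n-a}W_n(i)$. Taking $a=\lfloor N/2\rfloor$ yields

$$
t_n\le\frac CN\Big(\rho^{N/2}+\max_{s<n}t_s\Big).
$$

For $N\ge2C$, induction gives $t_n\le\rho^{N/2}$ for all $n$. Part 2 now follows from (11). Part 1 follows from Lemma 1 on choosing $c_0\le1/2$ with $\omega^{c_0}\ge\rho^{1/2}$. ∎

### 8.2 Proofs

Let $\mathcal F_n$ be the $\sigma$-field generated by $\tau\cap[0,n]$. Lemmas 3–5 assume (A1) and (A2).

**Lemma 3.** *For $1\le n\le T$, $\;\pi(n\in\tau\mid\mathcal F_{n-1})\ge\nu$.*

*Proof.* Let $i$ be the last point before $n$. The next point equals $k\ge n$ with conditional probability proportional to $w(i,k)Z(k,T)$. By (8),

$$
w(i,n)Z(n,T)\ge w(i,n)Z(n,k)Z(k,T)\ge u_{k-n}\,w(i,k)Z(k,T).
$$

Divide by $u_{k-n}$ and sum over $k$. ∎

For $1\le s<k\le T$, call $F(\tau)$ an *$(s,k)$-increment* if it is $\mathcal F_k$-measurable, vanishes unless $k\in\tau$, and satisfies $\mathbb E[F\mid\mathcal F_{s-1}]=0$.

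**Lemma 4.** *Let $\pi(f)=0$ and let $b\ge1$ be an integer. For $1\le x\le\lceil(T-1)/b\rceil$ put $s_x=(x-1)b+1$. There are $(s_x,k)$-increments $F_{x,k}$, with at most $b$ values of $k$ for each $x$, all less than $(x+2)b$, such that*

$$
\sum_{x,k}\|F_{x,k}\|^2\le\|f\|^2,\qquad
\Big\|f-\sum_{x,k}F_{x,k}\Big\|^2\le6(1-\nu)^b\|f\|^2.
$$

*Proof.* Let $f_x=\mathbb E[f\mid\mathcal F_{xb}]-\mathbb E[f\mid\mathcal F_{(x-1)b}]$. Then $f=\sum f_x$ and $\|f\|^2=\sum\|f_x\|^2$. Let $k_x$ be the first point of $\tau$ at or after $(x+1)b\wedge T$. For its possible values $k<(x+2)b$, set

$$
F_{x,k}=\mathbb I[k_x=k]\,(f_x-\bar f_x),\qquad \bar f_x=\mathbb E[f_x\mid\mathcal F_{(x-1)b},k_x].
$$

These are $(s_x,k)$-increments with disjoint supports, so $\sum_k\|F_{x,k}\|^2\le\|f_x\|^2$. The remainder is

$$
R_x=f_x-\sum_kF_{x,k}=\mathbb I[k_x\ge(x+2)b]\,f_x+\mathbb I[k_x<(x+2)b]\,\bar f_x.
$$

It is zero if $(x+1)b\ge T$, so suppose otherwise. By Lemma 3, the first term has squared norm at most $(1-\nu)^b\|f_x\|^2$.

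For the second term, generate $\tau$ from left to right using independent uniform variables $\xi_n$. Include $n$ when $\xi_n$ is at most its conditional probability, which depends on the past only through the last point before $n$.

Let $A$ be the event that $\xi_n\le\nu$ for some $n\in(xb,(x+1)b]$. On $A$, the value of $k_x$ is a function of $(\xi_n)_{n>xb}$, and these variables are independent of $\mathcal F_{xb}$. So the conditional expectation of $f_x$ given $\mathcal F_{(x-1)b}$, $k_x$ and $(\xi_n)_{n>xb}$ vanishes on $A$. By Jensen's inequality,

$$\|\bar f_x\|^2\le\mathbb E[f_x^2\,\mathbb I_{A^c}]=(1-\nu)^b\|f_x\|^2.$$

Thus $\|R_x\|^2\le2(1-\nu)^b\|f_x\|^2$.

Finally, $R_x$ is $\mathcal F_{(x+2)b}$-measurable and centred given $\mathcal F_{(x-1)b}$. Remainders whose indices differ by three or more are therefore orthogonal, and $\|\sum R_x\|^2\le3\sum\|R_x\|^2$. ∎

The next lemma is the main step. It cancels the conditional mean of an increment given $S$ without changing its conditional mean given $\tau$.

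**Lemma 5.** *Let $F$ be an $(s,k)$-increment and let $H$ be the event $\{s,s+1,\dots,k\}\subset\tau$. Define*

$$G=\mathbb I_H\,\frac{\mathbb E[F\mid S]}{\mathbb P(H\mid S)}.$$

*Then $G$ is a function of $(\tau,S_{<k})$, and*

$$
\mathbb E[F-G\mid S]=0,\qquad \mathbb E[G\mid\tau,S_{<s}]=0,\qquad \|G\|^2\le\kappa^{-(k-s)}\|F\|^2.
$$

*If (A3) also holds, $N\ge N_0$ and $k-s\le a_N/2$, the last bound may be multiplied by $C(k-s+1)\rho^{a_N/2}$.*

*Proof.* By Lemma 1 and the form of the backward pass,

$$
\mathbb P(H\mid S)\ge\kappa^{k-s}\,\mathbb P(k\in\tau\mid S)>0. \tag{12}
$$

So $G$ is well defined, and the first identity is immediate.

Both $F$ and $\mathbb I_H$ vanish unless $k\in\tau$, so the sum over paths $k\to T$ cancels in the ratio. Segments of length one have $\zeta=1$. Hence

$$
G=\mathbb I_H\,\frac{\sum_{\gamma:0\to k}w(\gamma)\zeta(\gamma)F(\gamma)}{\hat Z_s\prod_{n=s+1}^kw(n-1,n)}. \tag{13}
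$$

This is a function of $(\tau,S_{<k})$, and its denominator is a function of $S_{<s}$.

If $\tau\in H$, no particle is protected at steps $s,\dots,k-1$, so these steps follow the unconditional filter. Under that filter, the product over steps defining $\zeta(\gamma)$ is a martingale. Its conditional mean given $S_{<s}$ is therefore $\zeta_{<s}(\gamma)$, the product of its factors from steps before $s$.

For fixed $S_{<s}$, $\zeta_{<s}(\gamma)$ depends only on $\gamma\cap[0,s-1]$. Since $F$ is centred given $\mathcal F_{s-1}$,

$$
\sum_{\gamma:0\to k}w(\gamma)\,\zeta_{<s}(\gamma)\,F(\gamma)=0. \tag{14}
$$

This proves the second identity.

For the norm, $\|G\|^2=\mathbb E\big[\mathbb E[F\mid S]^2/\mathbb P(H\mid S)\big]$. Cauchy–Schwarz gives $\mathbb E[F\mid S]^2\le\mathbb E[F^2\mid S]\,\mathbb P(k\in\tau\mid S)$, and (12) gives the bound.

For the last claim, put $a=\lfloor a_N/2\rfloor$. Let $O\in\mathcal F_{s-1}$ be the event that $\tau$ has no point in $[s-a,s-1]$. For a path $\gamma:0\to k$ outside $O$, any particle $i$ protected at a step $n\in[s,k-1]$ has $n-i\le a_N$. So $\zeta(\gamma)=\zeta_{<s}(\gamma)$ by Lemma 2(1). Applying (14) to the increment $F\,\mathbb I_{O^c}$ shows that $\mathbb E[F\mid S]=\mathbb E[F\,\mathbb I_O\mid S]$.

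The Cauchy–Schwarz bound therefore gains the factor

$$
\mathbb P(O\mid k\in\tau,S)\le\sum_{j=s}^k\sum_{i<j-a}B_j(i)\le C(k-s+1)\rho^{a_N/2},
$$

where we used Lemma 2(2). ∎

**Proof of Theorem 1.** Let $\pi(f)=0$. Take the increments $F_{x,k}$ of Lemma 4 and their corrections $G_{x,k}$ from Lemma 5. Put

$$
F=\sum_{x,k}F_{x,k},\qquad G_x=\sum_kG_{x,k},\qquad G=\sum_xG_x,\qquad \varsigma^2=6(1-\nu)^b.
$$

Suppose that $\varsigma<1$ and that $\|G_{x,k}\|^2\le\Gamma\|F_{x,k}\|^2$ for all $x,k$.

The variable $G_x$ is a function of $(\tau,S_{<(x+2)b})$ and is centred given $(\tau,S_{<s_x})$. Terms whose indices differ by three or more are therefore orthogonal, and

$$\|G\|^2\le3\sum_x\|G_x\|^2\le3b\,\Gamma\|f\|^2.$$

Since $\mathbb E[G\mid\tau]=0$ and $\mathbb E[F-G\mid S]=0$,

$$
(1-\varsigma)\|f\|^2\le\mathbb E[fF]=\mathbb E[f\,(F-G)]=\mathbb E\big[(f-\mathbb E[f\mid S])(F-G)\big].
$$

Also $\|F-G\|^2=\|F\|^2+\|G\|^2\le\{(1+\varsigma)^2+3b\Gamma\}\|f\|^2$. Cauchy–Schwarz and (3) give

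$$
\operatorname{gap}(P)\ge\frac{(1-\varsigma)^2}{(1+\varsigma)^2+3b\,\Gamma}. \tag{15}
$$

For $b=\lceil4/\nu\rceil$ we have $\varsigma\le1/2$, and Lemma 5 allows $\Gamma=\kappa^{-3b}$. ∎

**Proof of Theorem 2.**

*Part 1.* For large $N$, take $b=\lfloor c_1N\rfloor$ in (15), with $c_1$ small enough that $3b\le a_N/2$. Lemma 5 allows $\Gamma=Cb\,\kappa^{-3b}\rho^{a_N/2}$. Reducing $c_1$ if necessary, both $\varsigma$ and $b\Gamma$ are exponentially small in $N$. This proves the upper bound for large $N$. Theorem 1 covers the finitely many remaining values after $c$ is reduced.

For the lower bound, let $\tau^\circ=\{0,T\}$. Lemma 1 gives $P(\tau^\circ,\tau^\circ)\ge\varepsilon_N$, and Lemma 3 gives $\pi(\tau^\circ)\le(1-\nu)^{T-1}$. For $T\ge CN$ the latter is at most $\varepsilon_N/2$. Testing with the indicator of $\tau^\circ$,

$$
1-\operatorname{gap}(P)\ge\frac{P(\tau^\circ,\tau^\circ)-\pi(\tau^\circ)}{1-\pi(\tau^\circ)}\ge\frac{\varepsilon_N}2.
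$$

*Part 2.* The filter with at least $T$ particles is exact. Applying Lemma 1 to it gives $\min_\tau\pi(\tau)\ge(\lambda\omega)^T$. Theorem 1 then yields $t_{\rm mix}\le CT$. This suffices for bounded $N$, so let $N$ be large and put $\delta=\rho^{a_N/2}$.

For $x\in\{1,\dots,T\}$, let $(i,k)$ be the segment of $\tau$ with $i<x\le k$. Call $x$ *late* if $x-i>a_N$, and set

$$\phi_x(\tau)=e^{\delta(k-x)}\,\mathbb I[x\text{ is late}].$$

Put $s=k$ if $x$ is late and $s=x$ otherwise. From step $s$ onwards, $\tau$ protects no particle smaller than $x-a_N$.

Let $\tau'\sim P(\tau,\cdot)$ and $j\ge x$. By Lemma 2(2) and 2(3), the probability that $x$ is late in $\tau'$ and that its segment ends at $j$ is at most

$$
\mathbb E\Big[\sum_{i'<x-a_N}B_j(i')\,\Big|\,\tau\Big]\le C\delta^2\rho^{(j-s)_+}.
$$

Multiply by $e^{\delta(j-x)}$ and sum over $j$. For large $N$,

$$P\phi_x\le C\delta\,e^{\delta(s-x)}\le C\delta\,(\phi_x+1),\qquad C\delta\le e^{-1}.$$

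Since $\phi_x\le e^{\delta T}$, it follows that $P^m\phi_x\le3C\delta$ for $m=1+\lceil\delta T\rceil$. Let $V$ count the late sites. By Markov's inequality, from any start the law $\mu$ of the chain after $m$ steps gives probability at least $7/8$ to $\{V\le C\delta T\}$.

We next bound the density of $\mu$. Lemmas 1 and 2(1), with $r_n\ge W_n$, give $\zeta(\tau')\le\omega^{-(N+1)V(\tau')}$. They also give $\zeta(\tau')=1$ when $V(\tau')=0$, so $\hat Z_T\ge Z(0,T)\,\pi(V=0)$.

By (10) for the exact filter, each backward jump under $\pi$ is longer than $a_N$ with probability at most $C\delta^2$. Hence $\pi(V=0)\ge(1-C\delta^2)^T$, and

$$
\mu(\tau')\le\max_S\mathbb P(\tau'\mid S)\le\pi(\tau')\,e^{CN\delta T}\qquad\text{whenever }V(\tau')\le C\delta T.
$$

So $\mu$ is within $1/8$ of a law with density at most $2e^{CN\delta T}$. By Theorem 1, a further $C(1+N\delta T)$ steps bring that law within $1/8$ of $\pi$. Finally, $N\delta\le Ce^{-cN}$.

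*Part 3.* Let $\tau_1=k$ and $\tau'\sim P(\tau,\cdot)$. Particles $1,\dots,k-1$ are never protected. By Lemma 2(3) with $s=i+1$, a given $(i,j)$ with $1\le i<k$ is a segment of $\tau'$ with probability at most $C\rho^{j-i}$.

Fix an integer $\ell\ge1$ and put $L=\lceil\sqrt\ell\rceil$. The probability that $\tau'$ has a segment $(i,j)$ with $1\le i<k$, $j>k-\ell$ and $j-i>L$ is at most

$$C\sum_{a>L}(\ell+a)\rho^a\le C\ell\rho^L.$$

If there is no such segment and $\tau_1'<k-\ell$, the backward pass visits at least $\lfloor\ell/L\rfloor$ points of $(k-\ell,k]$ and jumps to $0$ from none of them. But particle $0$ is present at every time $j\le k$, so $B_j(0)\ge\varepsilon_N$ there. Hence

$$
\Pr(\tau_1'<k-\ell)\le C\ell\rho^{\sqrt\ell}+(1-\varepsilon_N)^{\lfloor\sqrt\ell/2\rfloor}.
$$

Summing over $\ell$ gives $\mathbb E(\tau_1-\tau_1')_+\le C\varepsilon_N^{-2}$, whatever the value of $\tau$.

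Started from $\tau^\circ$, the chain therefore has $\tau_1\le T/2$ after $m$ steps with probability at most $Cm/(\varepsilon_N^2T)$. Under $\pi$ this event has probability at least $1-(1-\nu)^{\lfloor T/2\rfloor}$. So $t_{\rm mix}\ge c\,\varepsilon_N^2T$ for $T$ above a constant. Smaller $T$ are covered by enlarging $C$, since $t_{\rm mix}\ge1$. ∎

**Proof of Corollary 1.** Under either sampler the configurations form a reversible chain. Call the kernels $Q$ for PG and $Q_0$ for block Gibbs. Their Dirichlet forms are the posterior averages over $\theta$ of the numerator and the denominator of (3), respectively. Hence

$$g\,(I-Q_0)\le I-Q\le I-Q_0,$$

and the inverses on centred functions satisfy the reversed inequalities.

For centred $\varphi(\tau)$, the asymptotic variance is $2\langle\varphi,(I-Q)^{-1}\varphi\rangle-\operatorname{Var}\varphi$. For centred $\varphi(\theta)$, let $\bar\varphi$ be its posterior expectation given $\tau$. The covariance at lag $m\ge1$ is $\langle\bar\varphi,Q^{m-1}\bar\varphi\rangle$, so the asymptotic variance is $\operatorname{Var}\varphi+2\langle\bar\varphi,(I-Q)^{-1}\bar\varphi\rangle$.

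The same formulas hold for $Q_0$. Its spectrum is nonnegative, so $\sigma^2_{\rm Gibbs}\ge\operatorname{Var}\varphi$, and the stated bounds follow. ∎

**Proof of Theorem 3.** Part 1 follows from section 6.1, since (5) is of order $a^{-d/2}$.

For part 2, $\Lambda<1$ forces $d\ge3$. By dominated convergence there is $\chi\in(0,1)$ with $\sum_aK(a)^{1-\chi}<1$. A path $0\to n$ with $k$ segments has one of length at least $n/k$, so

$$
u_n\le\sum_{k\ge1}k\cdot C(k/n)^{d/2}\Lambda^{k-1}\le Cn^{-d/2}. \tag{16}
$$

*The data.* Fix $z$ with $|z|=M$, and put

$$L=\lfloor(\log T)/(2M^2)\rfloor,\qquad D=e^{2M^2L},\qquad s=\lfloor T/2\rfloor,\qquad s'=s+L.$$

Then $cT\le D\le T$. Let $y_n=-z$ for $s<n\le s'$, and $y_n=z$ otherwise.

Divide $v(i,j)$ and $w(i,j)$ by $\prod_{n=i+1}^j(1-p)\,\mathcal N(y_n;z,I_d)$, and multiply each $w(i,T)$ by $p$. This changes neither $\pi$ nor the algorithm. By (4), a segment of length $a$ containing $\ell$ of the altered observations then has

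$$
K(a)\,e^{2M^2\ell^2/a}\ \le\ w\ \le\ C\,K(a)\,e^{2M^2\ell^2/a}, \tag{17}
$$

with equality on the left when $\ell=0$ or $\ell=a$. Note that $K$ is decreasing.

Let $A$ be the set of configurations with a point in $J=(s-L^2,s']$. We show that $A$ is a bottleneck. For $\tau\in A$, let $j$ be its first point in $J$, and let $\gamma_\tau$ be the path $(\tau\cap[j,s'])\cup\{s'\}$.

*Leaving $A$.* A move out of $A$ requires some particle $i\le s-L^2$ to be present at time $s'$. By Lemma 1, which does not use (A2), such a particle has $B_{s'}(i)\ge\varepsilon_N$.

In the conditional filter the segments of $\gamma_\tau$ have $\zeta\ge1$, so $\hat Z_{s'}\ge\hat Z_j\,w(\gamma_\tau)$. For $i\le s-L^2$, (17) gives $w(i,s')\le Cw(i,j)$. Also, $i$ is not protected from step $j$ onwards. By (7),

$$
\mathbb E\Big[\sum_{i\le s-L^2}B_{s'}(i)\,\Big|\,\tau\Big]\le\frac C{w(\gamma_\tau)}.
$$

Markov's inequality and $1\wedge x\le x^\chi$ now give

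$$
P(\tau,A^c)\le C\varepsilon_N^{-1}\,w(\gamma_\tau)^{-\chi}. \tag{18}
$$

*Summing over $A$.* By (17), $w(\tau)\le CL^d\,w(\tau\cup\{s'\})$ for $\tau\in A$, because the left piece of the divided segment has length at most $2L^2$. The map $\tau\mapsto\tau\cup\{s'\}$ is at most two-to-one on $A$ and preserves $\gamma_\tau$.

For a configuration containing $s'$, (17) bounds the three parts separately.

- The part $0\to j$ has weight at most $C$ times its $K$-weight. Only its last segment can contain altered observations, and that segment is then longer than $L^2$.
- The part $j\to s'$ has $w(\gamma_\tau)\le CD\,K(\gamma_\tau)$, since at most one of its segments mixes the two data values.
- The part $s'\to T$ has weight equal to its $K$-weight.

For $e\in\{0,\chi\}$, the sum of $K(\gamma)^{1-e}$ over paths $j\to s'$ is at most $(1-\sum_aK(a)^{1-e})^{-1}$. With (16), for large $T$,

$$
\sum_{\tau\in A}w(\tau)\,w(\gamma_\tau)^{-e}\le CL^d\sum_{j\in J}u_j\,D^{1-e}\,u_{T-s'}\le CL^{d+2}\,T^{-d}D^{1-e}. \tag{19}
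$$

*Conclusion.* We have $Z(0,T)\ge w(0,T)\ge cT^{-d/2}$. So (19) with $e=0$ gives $\pi(A)\le CL^{d+2}T^{1-d/2}$, which is at most $1/2$ for large $T$.

The configuration $\{0,s,s',T\}$ lies in $A$ and has weight at least $cT^{-d}L^{-d/2}D$. Testing the gap with $\mathbb I_A$, and using (18) and (19) with $e=\chi$,

$$
\operatorname{gap}(P)\le\frac{2\sum_{\tau\in A}w(\tau)P(\tau,A^c)}{\sum_{\tau\in A}w(\tau)}
\le C\varepsilon_N^{-1}L^{3d/2+2}D^{-\chi}\le e^{CN}T^{-\chi/2}
$$

for large $T$. The data do not depend on $N$. ∎
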